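# SUPERLINEAR RATES FOR YUAN'S STEPSIZE IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan's stepsize keeps the steepest descent method monotone and makes it terminate on two dimensional convex quadratics. We study its speed in three dimensions, when the Hessian has eigenvalues $0<\lambda_1<\lambda_2<\lambda_3$. If the stepsize alternates with exact line searches, we obtain the rate
$$\log\|g_k\|=\frac{k^2}{16}\log\frac{\lambda_2-\lambda_1}{\lambda_3-\lambda_1}+O(k\log k),$$
which is superlinear but of R-order one. For quadratics it holds on a set of starting points of density one, density being measured in the logarithms of the ratios of the gradient components. It also holds with probability tending to one for a starting error with a fixed probability density, if the above ratio of gaps is fixed and the condition number tends to infinity. For a general $C^3$ function it holds on a fixed fraction of every small ball about a minimizer with such a Hessian. If the stepsize is taken after every two exact line searches, the R-order on quadratics is exactly $3^{1/6}$, again on a set of density one. Neither rate is proved for almost every starting point.

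*Mathematics subject classification:* 65K05, 90C30.
*Key words:* Steepest descent, Yuan's stepsize, Superlinear convergence, Expanding map.

## 1. Introduction

The steepest descent method of Cauchy (1847) minimizes a smooth function $f$ by the iteration
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k). \tag{1.1}$$
The classical stepsize is the exact line search step $\alpha_k^*$. On a convex quadratic it leads to a zigzag between two directions and to linear convergence (see Akaike, 1959, and Forsythe, 1968). Barzilai and Borwein (1988) showed that a different stepsize gives superlinear convergence in two dimensions, at the cost of monotonicity.

Yuan (2006) proposed to follow an exact line search by the step
$$\alpha_k^Y=\frac{2}{\sqrt{(1/\alpha_{k-1}^*-1/\alpha_k^*)^2+4\|g_k\|^2/\|x_k-x_{k-1}\|^2}+1/\alpha_{k-1}^*+1/\alpha_k^*}. \tag{1.2}$$
He gave two monotone methods. **Algorithm A** uses (1.2) when $k$ is even, and **Algorithm B** uses it when $k$ is a multiple of three. All other steps are exact. Both methods terminate on two dimensional quadratics, and he proved that Algorithm A converges at least linearly in any dimension.

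His numerical table contains something that these results do not explain. For condition numbers $10,10^2,10^3,10^4$, Algorithm A needs on average $41.4$, $144.8$, $871.2$ and $3085.2$ iterations in ten dimensions. In three dimensions it needs $13.2$, $8.2$, $11.1$ and $7.6$. We ask how the method converges in three dimensions, where its termination property no longer applies.

The stepsize (1.2) has been studied further by Dai and Yuan (2005), who gave new variants and examples of cycling, and by De Asmundis et al. (2014). Xie et al. (2026) obtained three dimensional termination with a different stepsize. We know of no superlinear convergence theorem for Algorithm A or B beyond two dimensions.

More is known for nonmonotone methods. Dai and Fletcher (2005) predicted the dimensions in which they are superlinear, using simplified recurrences for widely separated gradient components. Gu (2026a, 2026b) proved doubly exponential convergence for cyclic steepest descent and cyclic Ritz methods in certain dimensions. Li, Jiang and Hong (2026) showed that the Barzilai-Borwein method can be linear on open sets in every dimension above three.

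The closest work is Gu (2026c), on the Barzilai-Borwein method for three dimensional quadratics whose eigenvalues are not equally spaced. He proved the upper bound $\exp(-\exp(c\sqrt k))$ on an open set of starting points, whose probability tends to one with the condition number. We borrow the idea of a simplified recurrence from Dai and Fletcher, and the ill-conditioned limit from Gu. For Algorithm A, however, the simplified recurrence is eventually periodic and predicts only linear convergence. The superlinear rate comes from the terms that it omits.

Let the Hessian $H$ at the minimizer have eigenvalues $0<\lambda_1<\lambda_2<\lambda_3$, and put
$$t=\frac{\lambda_2-\lambda_1}{\lambda_3-\lambda_1}.$$
The rate that we find for Algorithm A is
$$\log\|g_k\|=\frac{k^2}{16}\log t+O(k\log k), \tag{1.3}$$
where the implied constant depends on the problem and the starting point. Thus $\|g_k\|^{1/k^2}\to t^{1/16}$. The rate for Algorithm B is
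$$c_1\,3^{k/6}\le-\log\|g_k\|\le c_2\,3^{k/6}\quad\text{for all large }k, \tag{1.4}$$
with positive $c_1,c_2$ that also depend on the problem and the starting point.

To say where these rates hold, let $w_1,w_2,w_3$ be the squared components of a gradient along the eigenvectors of $H$. We call them its *weights*, and we call
$$\bigl(\log(w_2/w_1),\ \log(w_3/w_1)\bigr)\in\mathbb R^2$$
its *shape*. A set of shapes has *density one* if the fraction that it occupies of a disc about the origin tends to one as the radius tends to infinity.

In the next section we derive the recurrence for the weights. Sections 3 and 4 prove (1.3) and (1.4) for quadratics, on sets of initial shapes of density one. Section 5 extends (1.3) to a set of positive measure for nonquadratic functions, and Section 6 treats random ill-conditioned quadratics such as Yuan's test problems. Section 7 discusses the exceptional starting points.

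## 2. The Recurrence

In Sections 2 to 4, $f$ is a quadratic with $H=\mathrm{Diag}(\lambda_1,\lambda_2,\lambda_3)$, and gradients have positive weights. Put $d=1-t$ and $(\tau_1,\tau_2,\tau_3)=(0,t,1)$.

An exact step followed by the step (1.2) will be called a *double step*. Write the reciprocals of its two stepsizes as $\lambda_1+(\lambda_3-\lambda_1)a$ and $\lambda_1+(\lambda_3-\lambda_1)\theta$. The two iterations multiply $w_i$ by
$$c(\tau_i-a)^2\quad\text{and}\quad c'(\tau_i-\theta)^2, \tag{2.1}$$
where $c,c'$ do not depend on $i$ and lie between positive constants determined by $H$. In terms of the gradient $g$ at the start of the double step,
$$a=\frac{tw_2+w_3}{w_1+w_2+w_3}. \tag{2.2}$$

By Yuan's derivation, $1/\alpha^Y$ is the larger eigenvalue of the compression of $H$ to the plane spanned by $g$ and $Hg$ (see also Zhou, Gu and Yuan, 2026). Let $\pi_i=\prod_{j\ne i}(\tau_i-\tau_j)$. Since $\sum1/\pi_i=\sum\tau_i/\pi_i=0$, the vector $\nu$ with components $1/(\pi_ig^{(i)})$ is normal to this plane. If $\nu^T(H-\lambda I)^{-1}\nu=0$, then $(H-\lambda I)^{-1}\nu$ lies in the plane and is an eigenvector of the compression. Hence $\theta$ is the root in $(t,1)$ of
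$$\sum_{i=1}^3\frac{1}{\pi_i^2w_i(\tau_i-\theta)}=0, \tag{2.3}$$
the other root being in $(0,t)$. An equivalent formula appears in Gu (2026b). In particular, the evolution of the shape depends on $H$ only through $t$.

When specified ratios of weights are at most a small number $\varepsilon$, we write $A\approx B$ if $\log(A/B)$ and its first derivatives with respect to the $\log w_i$ are $O(\varepsilon)$. The constants depend only on $t$.

Suppose that $w_l$ is small compared with both other weights. Let $m>m'$ be the other two indices, and put $\xi_h=(\pi_l/\pi_h)^2w_l/w_h$. Equation (2.3) becomes
$$(\theta-\tau_m)\bigl[\theta-\tau_{m'}+\xi_{m'}(\theta-\tau_l)\bigr]=\xi_m(\tau_l-\theta)(\theta-\tau_{m'}).$$
At $\xi=0$ its larger root is $\tau_m$, and this root is simple. So $\theta$ is a smooth function of $\xi$, and
$$\theta-\tau_m\approx\frac{\pi_l^2}{\pi_m^2}(\tau_l-\tau_m)\frac{w_l}{w_m},\qquad \theta-\tau_h\approx\tau_m-\tau_h\quad(h\ne m). \tag{2.4}$$
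If $w_j/w_i$ and $w_l/w_j$ are both small, (2.2) gives
$$a-\tau_i\approx(\tau_j-\tau_i)\frac{w_j}{w_i},\qquad a-\tau_h\approx\tau_i-\tau_h\quad(h\ne i). \tag{2.5}$$

Denote a shape with $w_i>w_j>w_l$ by $(ijl;p,q)$, where $p=\log(w_i/w_j)$ and $q=\log(w_j/w_l)$ are its *gaps*. Suppose both gaps are large and ignore bounded terms. An exact step then lowers $\log w_i$ by $2p$. A double step also lowers $\log w_m$ by $2\log(w_m/w_l)$, where $m=\max(i,j)$.

This gives a piecewise linear *model*. For an exact step it is
$$(ijl;p,q)\mapsto\begin{cases}(jil;\ p,\ q-p),&p<q,\\ (jli;\ q,\ p-q),&p>q,\end{cases} \tag{2.6}$$
and for a double step it is
$$(ijl;p,q)\mapsto\begin{cases}(jli;\ q,\ 3p+q),&i>j,\\ (ilj;\ q-p,\ q),&i<j,\ \ p<q,\\ (lij;\ p-q,\ 2q-p),&i<j,\ \ q<p<2q,\\ (lji;\ q,\ p-2q),&i<j,\ \ p>2q.\end{cases} \tag{2.7}$$
Each piece is an invertible integer matrix. Hence no gap ever vanishes along a model orbit if $p/q$ is irrational. Repeated use of (2.4) and (2.5) gives the following result.

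**Lemma 2.1.** *Let $\zeta$ be a shape with irrational $p/q$, and let $U(z)$ denote the unit square centred at $z$. Fix a finite sequence of exact steps and double steps. As $\varrho\to\infty$, these steps act on $U(\varrho\zeta)$ as a fixed invertible affine map plus a term tending to zero in $C^1$. The linear part is that of the model along the orbit of $\zeta$.*

We shall pass from squares to density by averaging. Let $\varphi(z)$ be the area of the part of $U(z)$ outside a measurable set $E$. The area of $\{|z|\le\varrho-1\}\setminus E$ is at most
$$\int_{|z|\le\varrho}\varphi(z)\,dz=\varrho^2\int_{|\zeta|\le1}\varphi(\varrho\zeta)\,d\zeta.$$
Dominated convergence therefore gives:

**Lemma 2.2.** *If $\varphi(\varrho\zeta)\to0$ as $\varrho\to\infty$ for almost every $\zeta$, then $E$ has density one.*

## 3. The Rate of Algorithm A

We first follow the model (2.7). Call the shapes $(132;p,q)$ with $p<q$ the *target*. The target is reached in one double step from the order $213$, and in two from $321$ or $312$. The order $123$ leads to the target, to $312$ or to $321$.

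From $132$ and $231$, an orbit can avoid all of these only by using the last line of (2.7) forever. That line replaces $r=p/q$ by $1/(r-2)$, so $r$ must be the continued fraction $[2;2,2,\dots]=1+\sqrt2$. Thus the model orbit of almost every shape reaches the target. There it has period two:
$$(132;p,q)\mapsto(123;q-p,q)\mapsto(132;p,q).$$
To see what the true iteration does, we must keep the constants.

Introduce the coordinates
$$y=e^Y=\frac{d\,w_3}{t\,w_1},\qquad \mu=\log\frac{w_3}{w_2},\qquad Q=Y+2\mu,\qquad S=\log w_1.$$
Suppose that $w_2$ is small compared with $w_1$ and $w_3$, and that $y\ne1$. With $W=w_1+w_3$, (2.2) and (2.4) give
$$a\approx\frac{w_3}{W},\qquad 1-a\approx\frac{w_1}{W},\qquad a-t\approx\frac{t(y-1)w_1}{W},\qquad 1-\theta\approx t^2d\,\frac{w_2}{w_3}.$$
The third relation is valid even near $y=1$, because $w_2$ does not occur in the numerator of $a-t$. The weights $\bar w_i$ after one double step therefore satisfy
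$$\frac{\bar w_2}{\bar w_1}\approx td^3e^{-\mu}\frac{(y-1)^2}{y},\qquad \frac{\bar w_3}{\bar w_2}\approx\frac{t^2e^{-\mu}}{(y-1)^2}. \tag{3.1}$$
If these ratios are also small, (2.4) and (2.5) apply to the next double step. It produces weights which, in the sense of $\approx$, are proportional to
$$\frac{t^4\bar w_2^2}{\bar w_1},\qquad \frac{d^2\bar w_3^2}{t^2\bar w_2},\qquad d^2\bar w_3.$$
Substituting (3.1), we find that four iterations act to leading order as
$$y\mapsto\frac{y}{t^4(1-y)^4},\qquad e^\mu\mapsto(1-y)^2e^\mu. \tag{3.2}$$
Whatever the value of $y$, the product $ye^{2\mu}=e^Q$ is multiplied by $t^{-4}$. This drift is the source of (1.3).

We now make the errors precise. Put
$$b=4\log(1/t),\qquad F(Y)=Y+b-4\log|1-e^Y|.$$
Fix $\gamma\in(0,1)$ and $M\ge1$. For large $R$ define
$$B(R)=\bigl\{(Y,Q):\ -(1-\gamma)R\le Y\le50\log R,\quad |Y|\ge R^{-10},\quad |Q-R|\le M+1\bigr\}.$$
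This is a union of two rectangles, one for each sign of $Y$.

On $B(R)$ we have $\mu+Y\ge\gamma R/2-O(1)$, while $\mu$ and $\mu-Y$ are at least $R/2-O(\log R)$. So $w_2/w_1$, $w_2/w_3$ and the two ratios (3.1) are at most $e^{-\gamma R/2}$ times a power of $R$. Differentiating the logarithms in (3.1) costs at most a factor $O(R^{10})$. Consequently four iterations take the form
$$Y^+=F(Y)+e_1,\qquad Q^+=Q+b+e_2,\qquad S^+=S+\Phi(Y,Q)+e_3. \tag{3.3}$$
Here $\Phi$ denotes the exact change in $S$ for the quadratic, so that $e_3=0$. For large $R$, the errors $e_1,e_2$ and their first derivatives are at most $e^{-\gamma R/3}$.

By (2.1), $\Phi=2\log(a\bar a)+O(1)$, where $\bar a$ belongs to the second double step. Up to bounded factors, $a$ equals $y/(1+y)$ and $\bar a$ equals $\bar w_2/\bar w_1$. Hence, on $B(R)$,
$$\Phi=-Q+\min(Y,0)+O(\log R),\qquad \|\nabla\Phi\|=O(R^{10}). \tag{3.4}$$

It remains to show that few orbits come too close to the pole $Y=0$. We use the standard device of following densities with a bounded logarithmic derivative (see Lasota and Mackey, 1994). We have
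$$F'(Y)=\frac{1+3y}{1-y},\qquad F''(Y)=\frac{4y}{(1-y)^2}.$$
So $|F'|\ge1$, and $F$ maps each of the half lines $\pm Y>0$ bijectively onto $\mathbb R$. Let $G_\pm$ be the two inverses. Call a positive integrable function $\psi$ on $\mathbb R$ *regular* if $\log\psi$ is Lipschitz with constant one.

**Lemma 3.1.** *If $\psi$ is regular, then $\sup\psi\le\frac12\int\psi$. The functions $\psi_\pm=|G_\pm'|\,\psi\circ G_\pm$ are regular, and $\int\psi_++\int\psi_-=\int\psi$.*

*Proof.* The first claim follows by integrating $\psi(Y+s)\ge e^{-|s|}\psi(Y)$ over $s$. The last is a change of variables. The logarithmic derivative of $\psi_\pm$ is bounded by $(1+|F''/F'|)/|F'|$, evaluated at $G_\pm$. This is at most one exactly when
$$|1-y|+\frac{4y}{1+3y}\le1+3y.$$
The inequality holds because $4y/(1+3y)\le\min(4y,2)$. ∎

For use in Section 5, we allow the errors in (3.3) to depend on $S$ and on the orthant containing the gradient.

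**Condition (P).** There is $K>0$ with the following property for all large $R$ and in every orthant. On $B(R)\times\{S\le-KR\}$, four iterations have the form (3.3), where $e_1,e_2,e_3$ are $C^1$ functions bounded, together with their first derivatives, by $e^{-\gamma R/4}$.

We have shown that quadratics satisfy (P).

**Lemma 3.2.** *Assume (P), and assume that $\|g_{k+1}\|/\|g_k\|$ is bounded near the minimizer. In one orthant, take a cube*
$$|Y-Y_*|\le M,\qquad |Q-R_0|\le M,\qquad |S-S_*|\le M$$
*on which $-(1-\gamma)R_0\le Y\le-1$ and $S\le-KR_0$. If $R_0$ is large, then (1.3) holds for all starting points in the cube outside a set of $(Y,Q,S)$-volume at most $CR_0^{-7}$. Neither $C$ nor the threshold for $R_0$ depends on $Y_*$ or $S_*$.*

*Proof.* Let $R_n=R_0+nb$, and let $(Y_n,Q_n,S_n)$ describe $g_{4n+1}$. We say that an orbit *survives at time $n$* if this point lies in $B(R_n)\times\{S\le-KR_n\}$.

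*Step 1. An orbit can be lost only near the pole.* Suppose that it survives at times $0,\dots,n$. The errors $e_2$ have sum less than one in modulus, so $|Q_{n+1}-R_{n+1}|\le M+1$. From
$$\min(Y,-3Y)+b\le F(Y)\le b-4\log(1-e^{-|Y|})$$
and $|e_1|\le\min(b,1)$, we obtain by induction
$$\min(Y_0,-150\log R_n)\le Y_{n+1}\le50\log R_{n+1}. \tag{3.5}$$
By (3.4), $-3R_n\le S_{n+1}-S_n\le-R_n/2$. Hence $S_{n+1}\le-KR_{n+1}$, and $S_{n+1}$ lies in an interval of length $O(R_{n+1}^2)$ that does not depend on the orbit. The orbit therefore survives at time $n+1$ unless $|Y_{n+1}|<R_{n+1}^{-10}$.

*Step 2. Few orbits are lost.* Fix an orthant and one of the two convex pieces of $B(R)\times\{S\le-KR\}$, and put $\varepsilon=e^{-\gamma R/4}$. By continuity, the image of the piece lies in a single orthant.

The map (3.3) is injective on the piece. Indeed, suppose that two points at distance $\delta$ have the same image. Since $|F'|\ge1$, their $Y$ and $Q$ coordinates differ by $O(\varepsilon\delta)$. By (3.4), their $S$ coordinates differ by $O(R^{10}\varepsilon\delta)$. This forces $\delta=0$. Moreover, the Jacobian determinant is
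$$F'(Y)+O(R^{20}\varepsilon)=F'(Y)\bigl(1+O(e^{-\gamma R/5})\bigr).$$

For a word $\omega$ of $n$ signs, consider the points of the cube that survive at times $0,\dots,n-1$ and for which $Y_0,\dots,Y_{n-1}$ have these signs. Let $u_\omega$ be the density of the image, at time $n$, of volume on this set. Starting from $\psi_\emptyset(Y)=e^{-|Y-Y_*|}$, define $\psi_{\omega\pm}=(\psi_\omega)_\pm$. By Lemma 3.1 every $\psi_\omega$ is regular, and the integrals for the words of length $n$ add up to $2$.

We claim that $u_\omega\le A_n\psi_\omega(Y)$ with bounded $A_n$. For $n=0$ take $A_0=e^M$. If $\sigma$ is the sign of $Y$, then
$$\frac{\psi_\omega(Y)}{|F'(Y)|}=\psi_{\omega\sigma}(F(Y))\le e^{|e_1|}\psi_{\omega\sigma}(Y^+).$$
Injectivity and the Jacobian estimate now allow $A_{n+1}=A_n(1+O(e^{-\gamma R_n/5}))$. Thus $A_n\le2e^M$ for all $n$ if $R_0$ is large.

By Step 1, the images of the points first lost at time $n$ lie in a set of $(Y,Q,S)$ of volume $O(R_n^{-10}R_n^2)$. These points therefore have volume at most
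$$O(R_n^{-8})\sum_\omega\sup\psi_\omega=O(R_n^{-8}).$$
Summing over $n$ gives $O(R_0^{-7})$.

*Step 3. Surviving orbits satisfy (1.3).* If an orbit always survives, (3.5) gives $Y_n=O(\log n)$. By (3.4), $S_{n+1}-S_n=-nb+O(\log n)$. Since $\log\|g_{4n+1}\|^2=S_n+O(\log n)$, we obtain
$$\log\|g_{4n+1}\|=-\tfrac14bn^2+O(n\log n)=n^2\log t+O(n\log n).$$
The bound on $\|g_{k+1}\|/\|g_k\|$ places every other $\|g_k\|$ between constant multiples of two consecutive terms of this subsequence. This gives (1.3). ∎

For a quadratic, the restriction on $S$ is irrelevant by homogeneity. Whether $(Y_n,Q_n)$ stays in $B(R_n)$ depends only on $t$ and the initial shape, and staying there implies (1.3). So Lemma 3.2 has the following form.

**Corollary 3.3.** *For a quadratic, consider a square of shapes $|Y-Y_*|\le M$, $|Q-R_0|\le M$ on which $-(1-\gamma)R_0\le Y\le-1$. If $R_0$ is large, (1.3) holds outside a subset of area at most $CR_0^{-7}$. The constant and the threshold depend only on $t,\gamma,M$.*

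Now let $\zeta$ be a shape with irrational ratio whose model orbit reaches a point $(132;p,q)$ of the target. By Lemma 2.1, for large $\varrho$ the corresponding true double steps map $U(\varrho\zeta)$ injectively, with Jacobian bounded away from zero. The image lies in a square of fixed size about
$$(Y,Q)=\varrho\,(-p,\ 2q-p).$$
Since $p<2q-p$, Corollary 3.3 applies with a suitable $\gamma$. Hence the area of the part of $U(\varrho\zeta)$ where (1.3) fails tends to zero. Here we use the fact that (1.3) is unaffected by a bounded shift of $k$. With Lemma 2.2, this proves our first result.

**Theorem 3.4.** *Let Algorithm A be applied to a strictly convex quadratic in three variables whose Hessian has distinct eigenvalues. There is a set of shapes of density one such that (1.3) holds whenever the shape of $g_1$ belongs to it.*

## 4. The Rate of Algorithm B

After its first iteration, Algorithm B consists of *blocks* of three iterations, each a double step followed by an exact step. Composing (2.7) with (2.6), we obtain the action of a block on the order and on $r=p/q$ in the model.

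| order $ijl$ | range of $r$ | new order | new ratio |
|---|---|---|---|
| $i>j$ | $(0,\infty)$ | $lji$ | $1/(3r)$ |
| $i<j$ | $(0,1)$ | $lij$ | $(1-r)/r$ |
| $i<j$ | $(1,3/2)$ | $ilj$ | $(r-1)/(3-2r)$ |
| $i<j$ | $(3/2,2)$ | $ijl$ | $(2-r)/(2r-3)$ |
| $i<j$ | $(2,3)$ | $jil$ | $(r-2)/(3-r)$ |
| $i<j$ | $(3,\infty)$ | $jli$ | $1/(r-3)$ |

The orders $312$ and $213$ are exchanged by the first line. We call them *trapped*.

Suppose that a true gradient has a trapped order and that both gaps are large. The double step gives the gaps $(q,3p+q)+O(1)$, which are again large. By (2.4) and (2.5), the whole block gives
$$p^+=q+O(1),\qquad q^+=3p+O(1),\qquad \log\max_iw_i^+=\log\max_iw_i-(p+q)+O(1). \tag{4.1}$$
Two blocks thus multiply each gap by three, up to a bounded term. If both gaps exceed a sufficiently large constant $P$, these estimates remain valid forever, and after $n$ blocks both gaps lie between positive multiples of $3^{n/2}$. Summing the last relation in (4.1), and using $k=3n+O(1)$ and the boundedness of $\|g_{k+1}\|/\|g_k\|$, we obtain (1.4).

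**Lemma 4.1.** *For every initial order and almost every $r_0>0$, the model orbit is eventually trapped.*

*Proof.* Let $r_0$ be irrational and never trapped, and let $r_n$ be the ratio after $n$ blocks. Put $I=[1/2,5]$. We first show that there are infinitely many $n$ at which $i<j$ and $r_n\in I$.

Otherwise, from some time on, the only possible states are the order $321$, the orders $123$ and $132$ with $r>5$, and the order $231$ with $r<1/2$. By the table, each of these leads to $123$ within two blocks. The order $123$ with $r>5$ returns to $123$ in two blocks, with $r$ replaced by $r-4$. This cannot continue forever.

Take such an $n$, and let $\phi_n$ be the composition of the inverse branches that takes $r_n$ to $r_0$. Every line of the table maps its range onto $(0,\infty)$. So $\phi_n$ is defined on $(0,\infty)$, and it is a linear fractional map with nonnegative coefficients. It follows that $|\phi_n'|$ varies by a factor of at most $100$ on $I$, and that $\phi_n(I)\subset[r_0/10,10r_0]$.

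Let $J_n=(1/2,1)$ if the order at time $n$ is $123$ or $132$, and $J_n=(1,3/2)$ if it is $231$. The ratios in $\phi_n(J_n)$ are first trapped at time $n+1$. These intervals are therefore disjoint, and their lengths tend to zero. Each occupies at least $1/900$ of the interval $\phi_n(I)$, which contains $r_0$. Hence $r_0$ is not a density point of the set of ratios that are never trapped. By Lebesgue's density theorem, that set is null. ∎

The initial exact step is piecewise linear and invertible in the model, so it does not affect null sets. By Lemmas 2.1 and 4.1, for almost every $\zeta$ and all large $\varrho$, every true orbit starting in $U(\varrho\zeta)$ reaches, at the start of a block, a trapped order with both gaps greater than $P$. Reaching such a shape is an open condition. Lemma 2.2 now gives the following result.

**Theorem 4.2.** *Let Algorithm B be applied to a strictly convex quadratic in three variables whose Hessian has distinct eigenvalues. There is an open set of shapes of density one such that (1.4) holds whenever the shape of $g_1$ belongs to it. For these starting points the R-order is exactly $3^{1/6}$.*

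## 5. General Nonlinear Functions

Let $f$ be $C^3$ near a stationary point $x^*$, and let $H=\nabla^2f(x^*)$ have distinct positive eigenvalues. We take $\alpha_k^*$ to be the first local minimizer along the ray. Since $\alpha_k^Y\le\alpha_k^*$, Algorithm A is still monotone. Near $x^*$ its stepsizes are bounded, and so is $\|g_{k+1}\|/\|g_k\|$. The gradient is a $C^2$ coordinate near $x^*$, and we write $x(g)$ for the inverse map.

We verify (P) by comparison with the quadratic whose Hessian is $H$. Let $\delta$ be the norm of the gradient at the start of four iterations, and replace $f$ by
$$f_\delta(x)=\delta^{-2}f(x^*+\delta x).$$
This leaves the stepsizes unchanged, and $\nabla f_\delta(x)-Hx=O(\delta)$ in $C^2$ on bounded sets. Hence the map
$$(g,\alpha)\mapsto\nabla f_\delta(x(g)-\alpha g)$$
differs from $(I-\alpha H)g$ by $O(\delta)$ in $C^1$ on bounded sets.

Apply the implicit function theorem to $g^T\nabla f_\delta(x(g)-\alpha g)=0$. It shows that $\alpha^*(g)$ differs from $g^Tg/g^THg$ by $O(\delta)$ in $C^1$ on $1/2\le\|g\|\le2$. By rescaling, the same bound holds for all bounded $g\ne0$.

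For an initial shape in $B(R)$, the formulas of Section 3 show that every component of the five successive gradients of the quadratic is at least $\eta=e^{-C_1R}$ in modulus. In particular, the expression under the square root in (1.2) is at least a constant times $\eta^2$.

The four iterations, read in the coordinates $(Y,Q,S)$, are a composition of a fixed number of maps: the gradient update, $\alpha^*$, formula (1.2), and the changes of coordinates. For the quadratic, these maps have first and second derivatives bounded by a fixed power of $1/\eta$, within a distance of the orbit that is a fixed power of $\eta$. By the chain rule there is a constant $C_2$ such that, if $\delta\le e^{-C_2R}$, the compositions for $f$ and for the quadratic differ by at most $\delta e^{C_2R}$ in $C^1$.

On $B(R)$ we have $\log\delta^2=S+O(\log R)$. So, for $K$ large, $S\le-KR$ makes this difference at most $e^{-R}$. This proves (P).

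Apply Lemma 3.2 with $\gamma=1/2$, $M=1$ and $Y_*=-2$. Fix $R_0$ so large that the exceptional set fills at most half of the cube. Changing $S_*$ only dilates the cube in the space of gradients. For small $\varrho$ and $S_*=2\log\varrho-\text{const}$, the corresponding points $x$ lie in the ball $\|x-x^*\|\le\varrho$. Those for which (1.3) holds have measure at least a constant times $\varrho^3$. We have proved the following.

**Theorem 5.1.** *Let $f$ be a $C^3$ function of three variables near a local minimizer $x^*$ at which the Hessian has distinct positive eigenvalues. There is $c>0$ such that, in every sufficiently small ball centred at $x^*$, the starting points from which Algorithm A converges to $x^*$ and satisfies (1.3) occupy at least the fraction $c$ of the volume.*

## 6. The Test Problems

We return to quadratics. Fix $t$, and let
$$(\lambda_1,\lambda_2,\lambda_3)=(1,\ 1+t(\kappa-1),\ \kappa).$$
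Suppose that the error $v=x_1-x^*$ has a probability density that does not depend on $\kappa$. Then $w_i=\lambda_i^2v_i^2$. Put
$$L=2\log\kappa,\qquad \chi=L+\log\frac{w_1}{w_2},\qquad \rho=\log\frac{w_3}{w_2}.$$
The pair $(\chi,\rho)$ is a bounded translate of a fixed random vector that has a density. To show that (1.3) has probability tending to one, it is therefore enough to show that, in any fixed rectangle of $(\chi,\rho)$, the area on which it fails tends to zero.

In such a rectangle $w_1$ is small compared with $w_2$ and $w_3$. By (2.2) and (2.4), the first double step gives weights which, in the sense of $\approx$, are proportional to
$$w_1(tw_2+w_3)^2,\qquad d^4w_2w_3^2,\qquad \frac{t^4w_1^2w_2^2}{d^2w_3}.$$
Their order is $213$. Up to constants and terms tending to zero in $C^1$, their gaps are
$$p=L-\chi+2\rho-2\log(t+e^\rho),\qquad q=L-\chi+\rho+2\log(t+e^\rho). \tag{6.1}$$
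The derivative of $q-p$ with respect to $\rho$ vanishes only at $e^\rho=t/3$. Remove an arbitrarily thin strip about this line. On each remaining rectangle (6.1) is a diffeomorphism onto its image. So for large $L$ the true map is injective there, with Jacobian bounded away from zero.

By (2.4) and (2.5), the second double step is an invertible affine map of $(p,q)$ up to a term tending to zero in $C^1$. By (2.7) it leads to $(132;\ L+O(1),\ 4L+O(1))$, that is, to
$$Y=-L+O(1),\qquad Q=7L+O(1).$$
Corollary 3.3 applies with $\gamma=1/2$, and its constants do not depend on $\kappa$. Thus the exceptional area outside the strip tends to zero, which gives our last result.

**Theorem 6.1.** *For the quadratics above, fix $t\in(0,1)$ and an absolutely continuous distribution of $x_1-x^*$. The probability that Algorithm A satisfies (1.3) tends to one as $\kappa\to\infty$.*

In Yuan's three dimensional tests, $x_1=0$, the minimizer is drawn from a cube, and the middle eigenvalue is drawn between the other two. If these draws are independent and uniform, then $t$ is uniform on $(0,1)$. By dominated convergence, the conclusion of Theorem 6.1 holds for this experiment too. The theorem concerns the asymptotic rate and does not predict the individual iteration counts.

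## 7. Discussion

Some starting points must be excluded from (1.3). If $y=1$ at the start of a double step on a quadratic, the middle component is removed and Algorithm A terminates.

Every spectrum also has a linearly convergent orbit. Choose $a\in(0,t)$ and $\theta=1-a$ so that $a\theta=td/2$. Then $|(\tau_i-a)(\tau_i-\theta)|=td/2$ for all three $i$. The normalized weights for which (2.2) has this value $a$ form a segment from $w_3=0$ to $w_2=0$. Along it, the larger root of (2.3) moves continuously from $t$ to $1$, and so takes the value $\theta$. At that point a double step leaves the shape unchanged.

We have not proved that the exceptional starting points form a null set for a fixed Hessian. Density one is a statement about widely separated weights, and it leaves this question open for both algorithms.

The quadratic equation from which (1.2) is derived has a second, larger root. Using it in Algorithm A changes the shapes in the same way as replacing $H$ by $(\lambda_1+\lambda_3)I-H$, and the gradient norms differ only by a bounded factor per iteration. Theorem 3.4 therefore holds for the larger root with $1-t$ in place of $t$. The leading term is better for that root when $\lambda_2$ is closer to $\lambda_3$ than to $\lambda_1$, but monotonicity is no longer guaranteed.

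Finally, Yuan did not expect the advantage of Algorithm B that he observed on large problems. Theorems 3.4 and 4.2 show that, on a set of density one, the extra exact line search already raises the R-order from $1$ to $3^{1/6}$ in three dimensions. The reason is visible in (2.7): Algorithm B settles on the only branch that expands area, while Algorithm A settles on a neutral cycle. It would be interesting to know whether the same distinction accounts for their behaviour in high dimensions.
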